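\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\Cm}{\overline{C}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\WF}{\operatorname{WF}_b}
\newcommand{\nm}[1]{\|#1\|}

\title{A short proof of energy decay for the\\ time dependent damped wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinhenz proved that the energy of damped waves on a compact Riemannian manifold decays exponentially if the damping is nonnegative, bounded, uniformly continuous, and satisfies a time dependent geometric control condition. He proved the same on smooth domains with Dirichlet or Neumann conditions, when no ray has infinite order contact with the boundary. We give one simpler proof of both results. The main step is to reverse the velocity of a free wave in a small ball and to average over the moment of reversal. This erases the singularities that stay in the ball during the averaging and creates no others, so a suitable finite product of such operations is smoothing. The only microlocal input is the propagation of $C^\infty$ singularities. No defect measures or sequences of solutions are needed.
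\end{abstract}

\section{Introduction}

Let $(M,g)$ be a smooth compact Riemannian manifold without boundary. For a bounded function $W\geq 0$ on $M\times[0,\infty)$, we study the Cauchy problem
\begin{equation}\label{DWE}
(\p_t^2-\Delta_g+W(x,t)\p_t)u=0,\qquad (u,\p_tu)|_{t=0}\in H^1(M)\times L^2(M).
\end{equation}
The energy $E(u,t)=\frac12\int |\nabla_g u|^2+|\p_tu|^2\,dx_g$ obeys
\begin{equation}\label{dissipation}
E(u,t_0)-E(u,t_1)=\int_{t_0}^{t_1}\!\!\int W|\p_tu|^2\,dx_g\,dt,\qquad 0\leq t_0\leq t_1.
\end{equation}
Kleinhenz \cite{Kle22} showed that the following condition forces it to decay exponentially.

\begin{assumption}[Time dependent geometric control condition]\label{TGCC}
There are $T_0,\Cm>0$ such that
\begin{equation}\label{average}
\frac1T\int_0^T W(\gamma(t),t_0+t)\,dt\geq\Cm
\end{equation}
whenever $\gamma$ is a unit speed geodesic, $t_0\geq0$ and $T\geq T_0$.
\end{assumption}

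\begin{theorem}[\cite{Kle22}]\label{main}
Let $W\geq0$ be bounded and uniformly continuous on $M\times[0,\infty)$, and let Assumption \ref{TGCC} hold. Then for some $C,c>0$, every solution of \eqref{DWE} satisfies
\begin{equation}\label{decay}
E(u,t_0+t)\leq Ce^{-ct}E(u,t_0),\qquad t_0,t\geq0.
\end{equation}
\end{theorem}

There is also a version with boundary. Let $\Omega\subset M$ be open and connected, with smooth, possibly empty, boundary. Let $A=-\Delta_g$ on $L^2(\Omega)$, with the Dirichlet or the Neumann condition if $\p\Omega\neq\emptyset$. Its form domain $H$ is $H^1_0(\Omega)$ in the Dirichlet case and $H^1(\Omega)$ otherwise. The problem
\begin{equation}\label{DWEb}
(\p_t^2+A+W(x,t)\p_t)u=0,\qquad (u,\p_tu)|_{t=0}\in H\times L^2(\Omega),
\end{equation}
has a unique solution in $C([0,\infty);H)\cap C^1([0,\infty);L^2)$, and \eqref{dissipation} holds with integrals over $\Omega$. Geodesics are now replaced by the generalized geodesics of Melrose and Sj\"ostrand; see Appendix \ref{app}.

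\begin{assumption}\label{TGCCb}
There are $T_0,\Cm>0$ such that \eqref{average} holds whenever $\gamma$ is a unit speed generalized geodesic, $t_0\geq0$ and $T\geq T_0$.
\end{assumption}

\begin{theorem}[\cite{Kle22}]\label{mainb}
Let $W\geq0$ be bounded and uniformly continuous on $\Ob\times[0,\infty)$, and let Assumption \ref{TGCCb} hold. Suppose that no generalized geodesic has infinite order contact with the boundary, a condition written $G^\infty=\emptyset$. Then for some $C,c>0$, every solution of \eqref{DWEb} satisfies \eqref{decay}.
\end{theorem}

The purpose of this paper is to simplify the proofs of these theorems.

For damping independent of time, decay under geometric control is due to Rauch and Taylor \cite{RT74} and, with boundary, to Bardos, Lebeau and Rauch \cite{BLR92}. Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LRLTT} proved observability from moving regions and deduced decay for time periodic damping. Periodicity was removed in \cite{Kle22}, and \cite{Kle23} shows that Assumption \ref{TGCC} is also necessary for \eqref{decay}. The central point in this subject is an observability inequality with a compact error. It has been obtained from propagation of Sobolev regularity \cite{BLR92}, from microlocal defect measures \cite{Leb96,LRLTT,Kle22} and, on closed manifolds, from Egorov's theorem and the sharp G\aa rding inequality \cite{DL09,LL16}. Each of these methods follows the strength of a wave along its rays.

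The proof in \cite{Kle22} uses both defect measures and the propagation of $C^\infty$ singularities. It runs three contradiction arguments on sequences of solutions, and it quotes the observability theorem of \cite{LRLTT} for the Dirichlet case. We replace this by two observations.
\begin{enumerate}
\item Reversing the velocity of a wave in a ball, and averaging over the moment of reversal, erases the singularities that stay in the ball. It changes the wave by an amount controlled by its velocity in the ball. A product of such operations is smoothing, and a telescoping sum then gives observability with a compact error. We only need to know \emph{where} singularities are, since the estimates come from conservation of energy.
\item On a fixed fine grid, the time translates of $W$ produce only finitely many observation regions. The constant that must be uniform in $t_0$ is then the largest of finitely many numbers.
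\end{enumerate}
All boundary conditions and all initial data are treated together. Besides textbook functional analysis and elliptic regularity, we use two classical theorems, both stated in Appendix \ref{app}: propagation of $C^\infty$ singularities, here with a source term, and unique continuation for eigenfunctions.

Two steps are taken from earlier work. The comparison of damped and free waves in Section \ref{secdamped} is due to Haraux \cite{Har89}, and Lemma \ref{invisible} is the invisible solutions argument of \cite{BLR92,LRLTT}. The first observation also has precedents. The operator $I-R_i$ below is a control Gramian, as studied in \cite{DL09}, and Lebeau and Nodet \cite{LN10} note that such Gramians are microlocal by the Melrose--Sj\"ostrand theorem. A sudden change of velocity acts as a time mirror in \cite{Bac16}, and Stefanov and Yang \cite{SY15} average a time reversal over the reversal time in a problem of tomography. Products of propagated cutoffs are a basic tool in \cite{Ana08,DJ18}. We have not seen these ideas combined as they are here.

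\section{Outline of Proof}

From now on $G^\infty=\emptyset$, which is automatic if $\p\Omega=\emptyset$. The theorems follow from a lower bound on the energy lost in one time window.

\begin{proposition}\label{damped}
Under the hypotheses of Theorem \ref{mainb}, there is $C_1>1$ such that, for all $t_0\geq0$ and all solutions of \eqref{DWEb},
\[
E(u,t_0)\leq C_1\int_{t_0}^{t_0+T_0}\!\!\int_\Omega W|\p_tu|^2\,dx_g\,dt.
\]
\end{proposition}

In Section \ref{secdamped} we reduce this to a statement about \emph{free waves}, meaning complex valued solutions of
\[
(\p_t^2+A)\psi=0,\qquad \psi\in C(\R;H)\cap C^1(\R;L^2).
\]
Their energy $E(\psi)$ is constant. It is enough to observe them on finite unions of boxes.

\begin{assumption}\label{boxes}
The set $Q$ equals $\bigcup_{i=1}^m\omega_i\times I_i$, where each $\omega_i$ is nonempty and relatively open in $\Ob$, and each $I_i$ is a nonempty bounded open interval. There are compact sets $\kappa_i\subset\omega_i$ such that every unit speed generalized geodesic $\gamma$ satisfies $\gamma(I_i)\subset\kappa_i$ for some $i$.
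\end{assumption}

\begin{proposition}\label{observe}
If $G^\infty=\emptyset$ and $Q$ satisfies Assumption \ref{boxes}, there is $C_Q>0$ such that every free wave satisfies
\[
E(\psi)\leq C_Q\nm{\p_t\psi}_{L^2(Q)}^2.
\]
\end{proposition}

Section \ref{secfree} contains the proof.

\begin{proof}[Proof of Theorems \ref{main} and \ref{mainb}]
Put $r=1-C_1^{-1}\in(0,1)$. By \eqref{dissipation} and Proposition \ref{damped}, $E(u,t_0+T_0)\leq rE(u,t_0)$ for every $t_0\geq0$. Since the energy does not increase, iteration gives
\[
E(u,t_0+t)\leq r^{\,t/T_0-1}E(u,t_0).
\]
This is Theorem \ref{mainb}. Applying it to each of the finitely many components of $M$ gives Theorem \ref{main}.
\end{proof}

\section{Proof of Proposition \ref{damped}}\label{secdamped}

Write $T=T_0$ and $\Lambda=A^{1/2}$, and let $d$ be the Riemannian distance.

\medskip\noindent\emph{Step 1: finitely many observation regions.}
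By uniform continuity, choose an integer $n$ so large that $\delta=T/n$ satisfies
\begin{equation}\label{modulus}
|W(x,t)-W(x',t')|\leq\Cm/2\qquad\text{if } d(x,x')\leq4\delta \text{ and } |t-t'|\leq\delta.
\end{equation}
Cover $\Ob$ by open balls of radius $\delta$ with centers $x_1,\dots,x_J\in\Ob$. For $1\leq j\leq J$ and $1\leq k\leq n$, set
\[
\kappa_j=\{x\in\Ob: d(x,x_j)\leq2\delta\},\quad
\omega_j=\{x\in\Ob: d(x,x_j)<3\delta\},\quad
I_k=((k-1)\delta,k\delta).
\]
Let $Q(t_0)$ be the union of those boxes $\omega_j\times I_k$ on which $W(x,t_0+t)\geq\Cm/2$.

This set satisfies Assumption \ref{boxes}. Indeed, given $\gamma$, \eqref{average} provides $t_*\in[0,T]$ with $W(\gamma(t_*),t_0+t_*)\geq\Cm$. Pick $j,k$ with $d(\gamma(t_*),x_j)<\delta$ and $t_*\in\overline{I_k}$. Then $\gamma(I_k)\subset\kappa_j$ because $\gamma$ has unit speed, and $\omega_j\times I_k$ is one of the selected boxes by \eqref{modulus}.

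As $t_0$ varies, $Q(t_0)$ takes at most $2^{Jn}$ values. Hence Proposition \ref{observe} holds for all these sets with a single constant $C_2$.

\medskip\noindent\emph{Step 2: comparison with a free wave.}
Fix $t_0$ and put
\[
Q=Q(t_0),\quad v(t)=u(t_0+t),\quad V(t)=W(\cdot,t_0+t),\quad \Dc=\int_0^T\!\!\int_\Omega V|\p_tv|^2\,dx_g\,dt.
\]
Let $\psi$ be the free wave with the same Cauchy data as $v$ at time $0$. For $0\leq t\leq T$, Duhamel's formula and the Cauchy--Schwarz inequality give
\[
\nm{\p_t\psi(t)-\p_tv(t)}_{L^2}
=\Big\|\int_0^t\cos((t-s)\Lambda)\,V(s)\p_tv(s)\,ds\Big\|_{L^2}
\leq\big(T\nm{W}_{L^\infty}\Dc\big)^{1/2}.
\]
Since $V\geq\Cm/2$ on $Q$, we also have $\nm{\p_tv}_{L^2(Q)}^2\leq2\Dc/\Cm$. Therefore
\[
E(u,t_0)=E(\psi)\leq C_2\nm{\p_t\psi}_{L^2(Q)}^2
\leq C_2\Big((2/\Cm)^{1/2}+T\nm{W}_{L^\infty}^{1/2}\Big)^2\Dc.
\]
The constant does not involve $t_0$, and we may enlarge it to exceed $1$. \qed

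\begin{remark}
The constants in \eqref{decay} thus depend on $W$ only through $T_0$, $\Cm$, $\nm{W}_{L^\infty}$ and the mesh $\delta$. The proof does not compute them.
\end{remark}

\section{Proof of Proposition \ref{observe}}\label{secfree}

Let $\X$ be the Hilbert space of free waves modulo constant solutions, with $\nm{\psi}^2=2E(\psi)$. Put $S(t)=\sin(t\Lambda)/\Lambda$, interpreted as $t$ on $\ker A$. Then $t\mapsto S(t-s)f$ is the free wave with data $(0,f)$ at time $s$, and its norm is $\nm{f}_{L^2}$. So for $F\in C_c(\R;L^2)$,
\[
(\Sc F)(t)=\int_\R S(t-s)F(s)\,ds
\quad\text{is a free wave with}\quad
\nm{\Sc F}\leq\int_\R\nm{F(s)}_{L^2}\,ds.
\]

For each box in Assumption \ref{boxes}, choose $\theta_i\in C_c^\infty(I_i)$ with $\theta_i\geq0$ and $\int\theta_i=1$. Choose also $\chi_i\in C^\infty(\Ob;[0,1])$, supported in $\omega_i$ and equal to $1$ near $\kappa_i$. Define $R_i:\X\to\X$ by
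\[
R_i\psi=\psi-2\Sc(\theta_i\chi_i\p_t\psi).
\]
This is the average, with weight $\theta_i(s)\,ds$, of the free waves whose data at time $s$ are
\[
\big(\psi(s),\,(1-2\chi_i)\p_t\psi(s)\big).
\]
In words, the velocity is reversed on $\kappa_i$ at time $s$. From $|1-2\chi_i|\leq1$ and the bound on $\Sc$ we get
\begin{equation}\label{Rbounds}
\nm{R_i\psi}\leq\nm{\psi},\qquad
\nm{\psi-R_i\psi}\leq2\nm{\theta_i}_{L^2}\nm{\p_t\psi}_{L^2(Q)}.
\end{equation}

The next lemma is the key step. Rays, the wave front sets $\WF$ and $\WF^*$, and their properties (W1)--(W3) are recalled in Appendix \ref{app}. When $\p\Omega=\emptyset$, rays are null bicharacteristics and both sets are the ordinary wave front set.

\begin{lemma}\label{erase}
Let $\psi$ be a free wave and let $\rho$ be a ray lying over the generalized geodesic $\gamma$. If $\rho$ misses $\WF(\psi)$, or if $\gamma(I_i)\subset\kappa_i$, then $\rho$ misses $\WF(R_i\psi)$.
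\end{lemma}

\begin{proof}
In the formula $\psi(t)=\cos((t-s)\Lambda)\psi(s)+S(t-s)\p_t\psi(s)$, the first term is even in $t-s$ and the second is odd. Hence
\[
\psi(t)-2S(t-s)\p_t\psi(s)=\psi(2s-t).
\]
Multiplying by $\theta_i(s)$ and integrating gives $\psi-2\Sc(\theta_i\p_t\psi)=\varphi$, where
\[
\varphi(t)=\int\theta_i(s)\psi(2s-t)\,ds=\frac12\int\theta_i\Big(\frac{t+s}{2}\Big)\psi(s)\,ds.
\]
The last expression shows that the free wave $\varphi$ lies in $C^\infty(\R;H)$, so $\WF(\varphi)=\emptyset$ by (W3). Now
\[
R_i\psi=\varphi+2\Sc F,\qquad F=\theta_i(1-\chi_i)\p_t\psi,
\]
so by (W1) it remains to show that $\rho$ misses $\WF(\Sc F)$.

If $\gamma(I_i)\subset\kappa_i$, then $\theta_i(1-\chi_i)$ vanishes near every point $(\gamma(t),t)$. So under either hypothesis, $\rho$ misses $\WF^*(F)$ by (W2). The function
\[
z(t)=\int_{-\infty}^tS(t-s)F(s)\,ds
\]
solves $(\p_t^2+A)z=F$ and vanishes before $I_i$. By Theorem \ref{propagation}, $\rho$ misses $\WF(z)$. After $I_i$ we have $z=\Sc F$, so $\rho$ misses $\WF(\Sc F)$ at late times. Theorem \ref{propagation} with zero source extends this to all times.
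\end{proof}

\begin{lemma}\label{product}
The operator $K=R_1R_2\cdots R_m$ maps $\X$ into smooth free waves and is compact. Moreover, there is $C>0$ such that
\begin{equation}\label{weak}
\nm{\psi-K\psi}\leq C\nm{\p_t\psi}_{L^2(Q)},\qquad\psi\in\X.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be any ray, lying over $\gamma$, and choose $i$ with $\gamma(I_i)\subset\kappa_i$. By Lemma \ref{erase}, $\rho$ misses the wave front set of $R_i(R_{i+1}\cdots R_m\psi)$, and it still does so after $R_{i-1},\dots,R_1$ are applied. Thus $\WF(K\psi)$ meets no ray. It is therefore empty by Theorem \ref{propagation}, and $K\psi$ is smooth on $\Ob\times\R$ by (W3).

The map $\psi\mapsto(\nabla_gK\psi,\p_tK\psi)|_{t=0}$ is bounded into $L^2$ and takes values in $H^1$. By the closed graph theorem it is bounded into $H^1$, and so by Rellich's theorem it is compact into $L^2$. The $L^2$ norm of this pair is $\nm{K\psi}$, so $K$ is compact.

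Finally, \eqref{weak} follows from \eqref{Rbounds} and the telescoping identity
\[
I-K=\sum_{i=1}^mR_1\cdots R_{i-1}(I-R_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{invisible}
The space $N=\{\psi\in\X:\p_t\psi=0\text{ on }Q\}$ is zero.
\end{lemma}

\begin{proof}
By \eqref{weak}, $K\psi=\psi$ for $\psi\in N$. So by Lemma \ref{product}, $N$ is finite dimensional and its elements are smooth. If $\psi\in N$, then $\p_t\psi$ is again a free wave, and its time derivative vanishes on the open set $Q$. Hence $\p_t$ maps the finite dimensional space of functions $N'=\{\p_t\psi:\psi\in N\}$ into itself.

If $N'\neq0$, then $\p_t$ has an eigenvector in $N'$, which has the form $e^{\lambda t}q(x)$ with $q\neq0$. It is a free wave vanishing on $Q$, so $Aq=-\lambda^2q$ and $q=0$ on $\omega_1$. Theorem \ref{ucp} rules this out. Thus every $\psi\in N$ has $\p_t\psi=0$. Then $A\psi=0$, and so $E(\psi)=0$.
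\end{proof}

\begin{proof}[Proof of Proposition \ref{observe}]
Consider the bounded operator $\Oc:\X\to L^2(Q)$ given by $\Oc\psi=\p_t\psi|_Q$. Since $K$ is compact, $Z=\ker(I-K)$ is finite dimensional and $I-K$ is bounded below on $Z^\perp$. By \eqref{weak}, $\Oc$ is bounded below on $Z^\perp$ as well. Its range $\Oc(Z^\perp)+\Oc(Z)$ is then the sum of a closed subspace and a finite dimensional one, and so is closed. By Lemma \ref{invisible}, $\Oc$ is injective. The open mapping theorem now gives $\nm{\psi}\leq C\nm{\Oc\psi}$, which is the desired inequality.
\end{proof}

\appendix
\section{Classical Results Used}\label{app}

\subsection{Propagation of Singularities}

Put $Y=\Ob\times\R$. A \emph{ray} is a maximally extended compressed generalized bicharacteristic of the wave operator on $Y$; see \cite{MS} or \cite[Section 24.3]{Hor}. Parametrized by $t\in\R$, it lies over a curve $(\gamma(t),t)$, and the curves $\gamma$ that arise are the unit speed generalized geodesics. When $G^\infty=\emptyset$, a ray is determined by any one of its points.

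For $z\in H^1_{\mathrm{loc}}(Y)$, we write $\WF(z)$ for the set denoted $\WF^{1,\infty}(z)$ in \cite[Section 3]{Vas08}. A point of ${}^bT^*Y\setminus0$ lies outside it if some b-pseudodifferential operator $P$ of order zero, elliptic at that point, satisfies $LPz\in H^1_{\mathrm{loc}}$ for every product $L$ of smooth vector fields tangent to $\p Y$. For a source $F$, the set $\WF^*(F)=\WF^{-1,\infty}(F)$ is defined in the same way, using the dual of $H^1_0(Y)$ in the Dirichlet case and of $H^1(Y)$ otherwise. We need three basic properties.
\begin{enumerate}
\item[(W1)] $\WF(z_1+z_2)\subset\WF(z_1)\cup\WF(z_2)$. Over an open set, $\WF(z)$ depends only on the restriction of $z$ to that set.
\item[(W2)] If $a\in C^\infty(Y)$, then $\WF^*(a\,\p_tz)$ is contained in $\WF(z)$ and lies over the support of $a$.
\item[(W3)] For a free wave $\psi$, the conditions $\WF(\psi)=\emptyset$, $\psi\in C^\infty(\R;H)$ and $\psi\in C^\infty(Y)$ are equivalent.
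\end{enumerate}
The first two are the usual locality properties of wave front sets; for (W2), note that $a\,\p_t$ is tangent to $\p Y$. In (W3), the first condition implies the second for the same reason. The second implies the third by $A^k\psi=(-\p_t^2)^k\psi$ and elliptic regularity, and the third implies the first by definition.

\begin{theorem}[H\"ormander; Melrose--Sj\"ostrand]\label{propagation}
Assume $G^\infty=\emptyset$. Let $F\in C(\R;L^2)$, and let $z\in C(\R;H)\cap C^1(\R;L^2)$ solve $(\p_t^2+A)z=F$. Then every point of $\WF(z)\setminus\WF^*(F)$ lies on a ray. A ray that misses $\WF^*(F)$ is either contained in $\WF(z)$ or disjoint from it.
\end{theorem}

Without boundary this is \cite[Theorem 26.1.1]{Hor}, which is all the microlocal analysis that Theorem \ref{main} requires. The boundary case is due to Melrose and Sj\"ostrand \cite{MS}. In the form above, with a source term, it is contained in \cite[Theorem 8.1]{Vas08} for the Dirichlet condition and in \cite[Theorem 8.5]{Vas08} for the Neumann condition. For a smooth boundary, the bicharacteristics in those theorems are the ones of Melrose and Sj\"ostrand, by \cite[Definition 1.1]{Vas08}.

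\subsection{Unique Continuation}

\begin{theorem}[Aronszajn \cite{Aro57}]\label{ucp}
Let $\Omega$ be connected, and let $q$ in the domain of $A$ satisfy $Aq=\mu q$ for a constant $\mu$. If $q$ vanishes on a nonempty open subset of $\Omega$, then $q=0$.
\end{theorem}

\begin{thebibliography}{LRLTT17}

\bibitem[Ana08]{Ana08} N. Anantharaman. Entropy and the localization of eigenfunctions. \emph{Ann. of Math.} 168 (2008), 435--475.

\bibitem[Aro57]{Aro57} N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.} 36 (1957), 235--249.

\bibitem[BLEFF16]{Bac16} V. Bacot, M. Labousse, A. Eddi, M. Fink, and E. Fort. Time reversal and holography with spacetime transformations. \emph{Nature Physics} 12 (2016), 972--977.

\bibitem[BLR92]{BLR92} C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

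\bibitem[DJ18]{DJ18} S. Dyatlov and L. Jin. Semiclassical measures on hyperbolic surfaces have full support. \emph{Acta Math.} 220 (2018), 297--339.

\bibitem[DL09]{DL09} B. Dehman and G. Lebeau. Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. \emph{SIAM J. Control Optim.} 48 (2009), 521--550.

\bibitem[Har89]{Har89} A. Haraux. Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps. \emph{Portugal. Math.} 46 (1989), 245--258.

\bibitem[H\"or85]{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III, IV}. Springer, 1985.

\bibitem[Kle22]{Kle22} P. Kleinhenz. Energy decay for the time dependent damped wave equation. arXiv:2207.06260.

\bibitem[Kle23]{Kle23} P. Kleinhenz. Sharp conditions for exponential and non-exponential uniform stabilization of the time-dependent damped wave equation. arXiv:2309.15005.

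\bibitem[Leb96]{Leb96} G. Lebeau. \'Equation des ondes amorties. In \emph{Algebraic and Geometric Methods in Mathematical Physics}, Kluwer, 1996, 73--109.

\bibitem[LL16]{LL16} C. Laurent and M. L\'eautaud. Uniform observability estimates for linear waves. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1097--1136.

\bibitem[LN10]{LN10} G. Lebeau and M. Nodet. Experimental study of the HUM control operator for linear waves. \emph{Experiment. Math.} 19 (2010), 93--120.

\bibitem[LRLTT17]{LRLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli, and E. Tr\'elat. Geometric control condition for the wave equation with a time-dependent observation domain. \emph{Anal. PDE} 10 (2017), 983--1015.

\bibitem[MS78/82]{MS} R. B. Melrose and J. Sj\"ostrand. Singularities of boundary value problems I, II. \emph{Comm. Pure Appl. Math.} 31 (1978), 593--617, and 35 (1982), 129--168.

\bibitem[RT74]{RT74} J. Rauch and M. Taylor. Exponential decay of solutions to hyperbolic equations in bounded domains. \emph{Indiana Univ. Math. J.} 24 (1974), 79--86.

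\bibitem[SY15]{SY15} P. Stefanov and Y. Yang. Multiwave tomography in a closed domain: averaged sharp time reversal. \emph{Inverse Problems} 31 (2015), 065007.

\bibitem[Vas08]{Vas08} A. Vasy. Propagation of singularities for the wave equation on manifolds with corners. \emph{Ann. of Math.} 168 (2008), 749--812. arXiv:math/0405431.

\end{thebibliography}

\end{document}
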